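# How Well Can You Park Your Car? The $8/r^2$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steady state of the Krapivsky–Redner parking lot, a half-line on which cars arrive at rate $\lambda$, leave at rate 1, and block the view of later drivers. All drivers share one strategy. We optimize over all strategies, allowing coin tosses and letting a driver who turns back take any open spot. When $\lambda\to\infty$ and then $r\to\infty$, the least probability of failing to get one of the $r$ best open spots without backtracking is asymptotic to $8/r^2$. If a driver who turns back must take the best spot, this probability lies between $c/r$ and $(1+\ln r)/r$. For $r=1$ we disprove the conjecture that the $\frac12$ rule is optimal. Its success probability $\frac14$ is beaten by a deterministic rule even under this restriction, and without the restriction one can reach $\ln\frac32>1/e$. Finally, when driving is faster than walking but not free, the least mean time to reach the target exceeds that for a perfectly packed lot by an amount of order $\lambda^{1/3}$. Every threshold rule loses at least of order $\lambda^{1/2}$.

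## 1. Introduction and Model

A driver who passes an open parking spot is betting that a better one lies ahead. The odds are set by earlier drivers, who faced the same choice and left the lot in its present state. We ask how well a population of drivers can do when it may adopt any strategy at all.

Classical treatments of parking consider one driver and take the law of the vacancies as given [1], as does recent work on learning while searching [2,3]. Hutchinson, Fanselow and Todd [4] simulated a street whose vacancies are created by the drivers' own heuristics. Krapivsky and Redner [5,6] introduced a minimal model of this feedback, and compared particular families of strategies within it.

In their model the spots are $1,2,\ldots$ and the target is at 0. Drivers arrive from the right as a Poisson process of rate $\lambda$ and park instantly. Each car leaves at rate 1. A driver sees the spots that she has reached and, when she is in a gap of vacancies, the rest of that gap. We write $N$ for the number of cars and $L$ for the position of the most distant one.

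A *strategy* tells a driver how to move and where to park, given what she has seen on her own trip. It may depend on $\lambda$ and use coin tosses. A driver may *backtrack*, that is, move away from the target, at any point. Drivers have no clock and no shared memory, and all use the same strategy. A *stopping rule* is a strategy in which each driver either parks on the way in, or reaches the target and backtracks to the best (closest) vacancy. Under any strategy the lot empties in finite mean time, so there is a unique steady state. In this state $N$ is Poisson with mean $\lambda$, and it is the state that arriving drivers see.

The *threshold rules* of [6] are the stopping rules that use the first gap found closer than $\tau L$. For large $\lambda$ they get the best vacancy without backtracking with probability $\tau(1-\tau)$. Krapivsky and Redner conjectured that the choice $\tau=\frac12$ is optimal among all deterministic strategies.

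More generally, say that a driver *succeeds* if she takes one of the $r$ best vacancies without backtracking, and *fails* otherwise. This is the parking version of Gusein-Zade's secretary problem [7], in which the optimal failure probability is exponentially small in $r$ [8]. Let $F_r(\lambda)$ be the infimum of the failure probability over all strategies, and let $F_r^{\rm stop}(\lambda)$ be the infimum over stopping rules. We write $\operatorname{Lim}$ for either the lower or the upper limit as $\lambda\to\infty$.

**Theorem 1.** *We have*
$$\lim_{r\to\infty} r^2\operatorname{Lim}F_r(\lambda)=8 .$$
*There is also a constant $c>0$ such that, for all large $r$,*
$$\frac cr\le \operatorname{Lim}F^{\rm stop}_r(\lambda)\le\frac{1+\ln r}{r}.$$

The upper bound for stopping rules comes from a threshold, so thresholds are within a logarithm of the best stopping rule. The much smaller value $8/r^2$ is possible because a driver who has already failed can report what she saw through her choice of spot. Our second result settles the conjecture of [6].

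**Theorem 2.** *Let $r=1$. There is a deterministic stopping rule whose success probability tends to $0.2532\ldots>\frac14$ as $\lambda\to\infty$. There is a deterministic strategy whose success probability is at least $\ln\frac32-o(1)=0.405\ldots-o(1)$.*

These criteria do not charge a failed driver for parking far away. We therefore also consider the time to reach the target, the second criterion of [6]. Walking a unit distance takes time 1, and driving it takes time $\epsilon\in(0,1)$. A driver who parks at $k$ after backtracking a total distance $D$ spends time $(1-\epsilon)k+2\epsilon D$, plus a constant fixed by the position of the entrance. A perfectly packed lot has $\langle k\rangle\simeq\lambda/2$, so we define the excess time by
$$\Delta=(1-\epsilon)\big(\langle k\rangle-\lambda/2\big)+2\epsilon\langle D\rangle .$$

**Theorem 3.** *Fix $0<\epsilon<1$. There are constants $c_1,c_2,c_3>0$ such that the following hold for large $\lambda$. Every strategy has $\Delta\ge c_1\lambda^{1/3}$. Some deterministic strategy has $\Delta\le c_2\lambda^{1/3}$. Every threshold rule, whatever $\tau\in[0,1]$, has $\Delta\ge c_3\lambda^{1/2}$.*

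Several ingredients have precedents. Signalling through actions is a basic theme of decentralized control [9]. Resetting a random walk when it leaves an interval, and the cube root that results, appear in the cash-management model of Miller and Orr [10]. An improvement from a square root to a cube root also occurs in the pricing of an observed queue [11]. Counting the vacancies passed is one of the heuristics in [4]. The difficulty here is that no driver can observe the quantity to be controlled until it is too late to act on it.

Section 2 formalizes this obstruction. Sections 3–5 prove Theorem 1, Sect. 6 proves Theorem 2, and Sect. 7 proves Theorem 3. Open questions are collected in Sect. 8.

## 2. Screening by a Parked Car

Unless stated otherwise, we measure time in units of $1/\lambda$. Drivers then arrive at rate 1, and each car leaves at rate $1/\lambda$. The *balance* for a function $f$ of the configuration is the steady-state identity $\langle\mathcal Lf\rangle=0$, where $\mathcal L$ is the generator. We use the standard bound
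$$\max_j\mathbb P(\text{Poisson}(\nu)=j)\le\nu^{-1/2}. \tag{1}$$

Let $Q_x$ be the number of vacancies in $[1,x]$. A driver *crosses* $x$ if she gets closer to the target than $x$. She *returns* at $x$ if she crosses $x$ and then parks beyond it.

**Lemma 1.** *Start from any configuration in which $x$ is occupied. Let $\sigma$ be the first time that this car leaves or a driver returns at $x$. One can construct a process $\zeta$ of configurations beyond $x$, and counting processes $A,C,W$, such that:*

- *given the path of $\zeta$, the process $C$ is Poisson with a time-dependent rate at most 1;*
- *$A$ is Poisson with rate $\mu=(x-1)/\lambda$ and is independent of $(\zeta,C)$;*
- *$W$ jumps at rate at most $Q_x/\lambda$;*
- *for $t<\sigma$, the configuration beyond $x$ is $\zeta_t$, and*
$$Q_x(t)=Q_x(0)+A(t)-C(t)-W(t). \tag{2}$$

*Proof.* While $x$ is occupied, a driver who has not crossed it has seen nothing closer than $x$. Her probability $\pi(\zeta)$ of crossing therefore depends only on the configuration $\zeta$ beyond $x$. So does her probability of parking at any given spot without crossing.

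Let $\zeta$ be the Markov chain with these parking rates and the usual departures, and let $C$ jump at rate $\pi(\zeta_t)$. Jumps of $C$ do not affect $\zeta$, so $C$ is conditionally Poisson. Give each of the spots $1,\ldots,x-1$ an independent clock of rate $1/\lambda$ that removes any car parked there. Let $A$ count all rings, and let $W$ count rings at vacant spots. Before $\sigma$, every crossing driver fills a vacancy in $[1,x)$, which gives (2). ∎

A strategy that rarely fails must also keep $Q_x$ small.

**Lemma 2.** *If the failure probability is $\phi$ and $x\le(1-\eta)\lambda$, with $0<\eta<1$, then for every integer $j\ge0$,*
$$\mathbb P(Q_x\ge r+j)\le e^{-\eta j}+\phi/\eta. \tag{3}$$

*Proof.* When $Q_x\ge r$, every successful driver lowers $Q_x$. Departures raise it at rate at most $1-\eta$. Equating the flows between adjacent values and summing gives
$$\mathbb P(Q_x\ge i)\le(1-\eta)\,\mathbb P(Q_x\ge i-1)+\phi\qquad (i\ge r).$$
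Iterating this inequality gives (3). ∎

## 3. Lower Bound on the Failure Probability

The idea is that, between returns, $Q_x$ is a random walk whose noise the drivers cannot correct. The walk must stay in a window of width about $r$, and it can do so only for a time of order $r^2$.

Consider any sequence with $r\to\infty$ and $\lambda\ge r^4$, and strategies with failure probability $\phi\le8/r^2$. It suffices to prove that $\liminf r^2\phi\ge8$.

Fix $0<\eta<\frac14$, and put $j=\lceil\sqrt r\rceil$ and $x_0=\lfloor(1-\eta)\lambda\rfloor$. By (3), $\mathbb P(Q_{x_0}\ge r+j)=O(r^{-2})$. Averaging over spots, we find $x\in[(1-2\eta)\lambda,x_0]$ that is vacant with probability $o(1)$. Averaging over levels, we find an integer $R\in(r+j,r+2j]$ with $\mathbb P(Q_x=R-1)=O(r^{-5/2})$. Pass to a subsequence along which $\mu=(x-1)/\lambda\to\mu_0\ge1-2\eta$.

Let $G$ be the set of configurations with $x$ occupied and $Q_x<R$. Then $\mathbb P(G)\to1$. The system leaves $G$, and hence also enters it, at rate at most $\mathbb P(Q_x=R-1)+1/\lambda=o(r^{-2})$. Returns at $x$ occur at rate at most $\phi$.

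Divide the time spent in $G$ into spells, each ending at a return or at an exit from $G$. Let $S(t)$ be the supremum, over initial configurations in $G$, of the probability that a spell lasts longer than $t$. The strong Markov property gives
$$\mathbb P(G)\le\big(\phi+o(r^{-2})\big)\int_0^\infty S(t)\,dt. \tag{4}$$

Let $g(t)$ be the probability that a standard Brownian motion stays in $[-\frac12,\frac12]$ up to time $t$. We claim that for every fixed $u>0$,
$$\limsup S(uR^2)\le g(2\mu_0u). \tag{5}$$

During a spell, $W$ jumps before time $uR^2$ with probability at most $uR^3/\lambda=o(1)$. Now condition on $\zeta$ in Lemma 1 and fix an integer $n$. Up to $o(1)$, $S(uR^2)$ is at most the supremum of
$$\mathbb P\big(q+A(t_i)-C(t_i)\in[0,R]\ \text{ for } i=1,\ldots,n\big),\qquad t_i=iuR^2/n, \tag{6}$$
over $q\in[0,R]$ and over Poisson processes $C$ that are independent of $A$ and have deterministic rate at most 1.

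Take any sequence of such choices along which (6) stays bounded away from zero. The $n$ increments of $A-C$ are independent and have variance $O(R^2)$. By Chebyshev's inequality their means must be $O(R)$. Each increment of $C$ therefore has mean $\mu uR^2/n+O(R)$, and each increment of $A-C$ has variance $(2\mu_0u/n+o(1))R^2$.

Along a further subsequence, $q/R$ and the means divided by $R$ converge. By the central limit theorem, the upper limit of (6) is at most the probability that Brownian motion, sampled at the times $2\mu_0ui/n$, lies in some translate of $[-\frac12,\frac12]^n$. Anderson's inequality [12] states that a centered Gaussian vector gives a symmetric convex set at least as much probability as any translate of that set. We may therefore center the cube. Letting $n\to\infty$ through powers of 2 proves (5).

The function $S$ is decreasing and submultiplicative. By (5) with $u=1$, the functions $S(uR^2)$ eventually have a common exponentially decaying bound. The mean exit time of Brownian motion from $[-\frac12,\frac12]$ is $\frac14$, so Fatou's lemma gives
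$$\limsup R^{-2}\int_0^\infty S(t)\,dt\le\int_0^\infty g(2\mu_0u)\,du=\frac1{8\mu_0}.$$
Since $R\sim r$, (4) yields $\liminf r^2\phi\ge8(1-2\eta)$. Letting $\eta\to0$ proves the lower bound in the first part of Theorem 1.

## 4. An Asymptotically Optimal Strategy

To attain this bound we must recenter the walk whenever it reaches either edge of the window. The lower edge reveals itself, because a driver finds no spot. To detect the upper edge, a few drivers act as scouts. They pass and count almost all the vacancies, and then park in a small zone reserved for them next to the target.

In this section $r$ is large and fixed, and $o(1)$ refers to $\lambda\to\infty$. Set
$$a=\lceil r^{9/10}\rceil,\qquad h=\lfloor r/2\rfloor-a,\qquad \delta=r^{-3/2},\qquad p=1-\delta,\qquad\gamma=r^{-9/4},$$
$$m=\lfloor\lambda(\delta-h^{-2}-\gamma)\rfloor,\qquad \ell=\lceil2\lambda\rceil .$$
The *inner zone* $[1,m]$ has $Q=Q_m$ vacancies, and the *outer zone* $(m,\ell]$ has $V$ vacancies.

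The last car displays a number $s\in\{0,\ldots,\ell\}$, defined as $L\bmod(\ell+1)$ if $L>\ell$ and as 0 otherwise. A driver *posts* a number by turning back and parking at the first spot beyond $\max(L,\ell)$ that displays it. Put $X=V-s$. Each driver reads $s$ and tosses a coin.

- With probability $p$ she is *regular*. She passes $s$ vacancies of the outer zone and takes the next one in that zone. If there is none, so that $X\le0$, she posts $(V-h)_+$.
- With probability $\delta$ she is a *scout*. She drives through the outer zone and so learns $X$. If $X\ge2h$, she posts $V-h$. Otherwise she takes the first vacancy of the inner zone, or posts $s$ again if there is none.

Let $z\le3$ be the number of cars in the outer zone divided by $\lambda$. The variable $X$ steps up by one at rate $z$, and steps down by one at rate $p$ when $X\ge1$. It is reset to $h$ at rate $p$ when $X\le0$, and at rate $\delta$ when $X\ge2h$.

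There are two exceptions to this description. The last car leaves at rate $1/\lambda$, and $V<h$ with probability $o(1)$. The test functions below have jumps bounded uniformly in $\lambda$, so these exceptions add only $o(1)$ to each balance.

**Resets from below.** Define
$$v(y)=\frac{(h-y)(2h-y)}{2h^2}\qquad(0\le y\le2h),$$
with $v=1$ for $y\le0$ and $v=0$ for $y\ge2h$. Put $w(y)=v(2h-y)$. A reset from below lowers $v(X)$ by 1 and leaves $w(X)$ unchanged. A reset from above does the reverse.

Both functions take values in $[-\frac18,1]$. Their increments are at most $2/h$ in size, and their second differences are at most $h^{-2}$. Neither increases under an upward step from $y\le0$. The unit steps of $X$ therefore contribute at most
$$h^{-2}+2|z-p|/h \tag{7}$$
to each of $\mathcal Lv$ and $\mathcal Lw$.

We next show that $z$ is close to $p$. The number of regular cars in the lot is Poisson with mean $p\lambda$, so $z\le p+o(1)$ in probability. Let $\chi$ be a Lipschitz function with values in $[0,1]$ that equals 1 below $p-4h^{-2}$ and 0 above $p-2h^{-2}$. The balances for $\lambda\int_0^z\chi$ and for $\chi(z)v(X)$ give
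$$\langle\chi(z)(p-z)\rangle=p\langle\chi(z)\mathbf 1_{X\le0}\rangle+o(1)\le\big\langle\chi(z)\big(h^{-2}+2(p-z)/h\big)\big\rangle+o(1).$$
Where $\chi>0$ we have $(1-2/h)(p-z)-h^{-2}\ge h^{-2}/2$, provided that $h\ge8$. Hence $\langle\chi(z)\rangle\to0$, and $|z-p|\le4h^{-2}$ with probability $1-o(1)$.

We may assume this inequality from now on, at the price of another $o(1)$. Then (7) is at most $\kappa=h^{-2}+8h^{-3}$, and the balance for $v(X)$ gives
$$p\,\mathbb P(X\le0)\le\kappa+o(1). \tag{8}$$

**Overshoot.** Let $\theta=\sqrt\delta/4$ and $f=\exp[\theta\min((X-2h)_+,a)]$. For $X>2h$, the unit steps contribute at most $(2\theta^2+8\theta h^{-2})f\le\delta f/2$ to $\mathcal Lf$, and resets contribute $-\delta(f-1)$. For $X\le2h$, we have $f=1$ and $\mathcal Lf\le6\theta$. In both cases $\mathcal Lf\le1-\delta f/2$. Therefore
$$\mathbb P(X\ge2h+a)\le2\delta^{-1}e^{-\theta a}+o(1). \tag{9}$$

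**The inner zone.** A scout who resets $X$ does not fill an inner vacancy. To account for this we use $\Phi=Q+w(X)$. Every scout lowers $\Phi$ by exactly 1, unless $Q=0$ and $X<2h$, in which case $\Phi$ is unchanged. Inner departures raise $\Phi$ at rate at most $m/\lambda$. The drift of $\Phi$ is thus at most
$$m/\lambda+\kappa-\delta+\delta\mathbf 1_{Q=0}\le-\tfrac34\gamma+\delta\mathbf 1_{Q=0}.$$
Its squared jumps accumulate at rate at most $2\delta+16h^{-2}\le3\delta$.

Let $\theta'=\gamma/(12\delta)$, and choose $f$ with $f'(y)=\exp[\theta'\min(y,a)]$. For $|j|\le1$ we have $f(y+j)-f(y)\le f'(y)(j+\theta'j^2)$. Also $f'(\Phi)\le2$ when $Q=0$. Hence $\mathcal Lf(\Phi)\le-\frac12\gamma f'(\Phi)+2\delta$. Since $Q>a$ implies $\Phi\ge a$, we obtain
$$\mathbb P(Q>a)\le4\delta\gamma^{-1}e^{-\theta'a}+o(1). \tag{10}$$
Both $\theta a$ and $\theta'a$ are of order $r^{3/20}$, so the main terms in (9) and (10) decay faster than any power of $r$.

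**Counting failures.** Scouts park in the inner zone at the rate $(m-\langle Q\rangle)/\lambda$ at which cars leave it. They therefore backtrack at rate
$$\delta-(m-\langle Q\rangle)/\lambda\le h^{-2}+\gamma+\mathbb P(Q>a)+o(1).$$
Regular drivers backtrack at the rate (8).

A regular driver who does not backtrack takes the vacancy of rank $X+Q$, and a scout who does not backtrack takes that of rank $Q$. These ranks are at most $2h+2a\le r$ outside the events in (9) and (10). Adding the contributions gives
$$\limsup_{\lambda\to\infty}\phi\le2h^{-2}+O(r^{-9/4}).$$
Since $h\sim r/2$, this completes the proof of the first part of Theorem 1.

## 5. Stopping Rules

For the upper bound, let each driver take the first vacancy in $[1,\tau\lambda]$, with $\tau<1$. The number of vacancies there is a birth-death chain, whose steady state tends to the geometric law $(1-\tau)\tau^n$ found in [6]. The failure probability tends to $1-\tau+\tau^{r+1}$. For $\tau=1-(\ln r)/r$ this is at most $(1+\ln r)/r$.

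For the lower bound, we show that a vacancy near the far end of the lot is usually filled by a driver who fails. Suppose that the bound is false. Then there is a sequence of stopping rules with $r\to\infty$, $\lambda\ge r^9$ and $\phi=o(1/r)$. Put $\eta=10^{-4}/r$ and $x_0=\lfloor(1-\eta)\lambda\rfloor$, and let $J$ be the set of spots in $((1-2\eta)\lambda,x_0]$. By (3),
$$\mathbb P(Q_{x_0}\ge r^2)=o(1). \tag{11}$$

Departures from $J$ thus occur at rate $(1-o(1))\eta$. Consider a typical one, from spot $y$ at time 0. Up to $o(1)$ in total variation, $y$ is uniform in $J$ and the preceding configuration is an independent sample of the steady state. Let $T$ be the time at which $y$ is refilled.

We first check that $T\le r^4$ with probability $1-o(1)$. Among the vacancies created in $J$ during a steady-state interval of length $r^4$, those that last longer than $r^4$ are all present at its end. Their number is bounded by the final value of $Q_{x_0}$, and also by a Poisson variable with mean asymptotic to $\eta r^4$. By (11) and the Cauchy–Schwarz inequality, their mean number is $r^2+o(\eta r^4)=o(\eta r^4)$, as required.

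Put $x=y-1$ and apply Lemma 1. With probability $1-o(1)$, the spot $x$ is occupied throughout $[0,r^4]$. Also $W(r^4)=0$ with probability $1-o(1)$, because $Q_x=O(r^4)$ during this time and $\lambda\ge r^9$. The driver who refills $y$ succeeds only if $Q_x(T)<r$. We bound the three ways in which this can happen.

1. *$Q_x(0)<100r$.* For $j\le2r^2$, equating flows gives $\mathbb P(Q_x=j+1)\ge(1-3\eta)\mathbb P(Q_x=j)$. Each value $j<100r$ therefore has probability at most $(3+o(1))\eta$. This case has probability at most $0.03+o(1)$.

2. *$Q_x(0)\ge100r$ and $T\le100r^2$.* The number of arrivals must then exceed $A$ by $99r$ at some time before $100r^2$. This difference has drift at most $3\eta$ and variance at most 2 per unit time. By Kolmogorov's inequality the probability is at most $200/98^2<0.03$.

3. *$T>100r^2$.* Under a stopping rule, a driver who returns at $x$ while $y$ is vacant takes $y$ and fails. A successful refill thus occurs before any return, at the time $T'$ when $\zeta$ first fills $y$. By (2), it requires $A(T')$ to take one of $r$ values determined by $Q_x(0)$ and $(\zeta,C)$. Since $A$ is independent of these, (1) bounds the probability by $r/\sqrt{100\mu r^2}<0.11$.

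The refilling driver therefore fails with probability more than $\frac12$. Hence $\phi\ge\eta/3$ for large $r$, a contradiction. This completes the proof of Theorem 1.

## 6. Parking in the Best Spot

We now take $r=1$. The $\frac12$ rule ignores a useful clue. A full stretch beyond the threshold suggests that somebody has recently backtracked, and hence that few vacancies lie ahead.

**A better stopping rule.** Let $n_1,n_2,n_3$ count the vacancies in $(0,0.44\lambda]$, $(0.44\lambda,0.6\lambda]$ and $(0.6\lambda,0.7\lambda]$. A driver uses the threshold $0.6\lambda$ if she sees that $n_3=0$, and $0.44\lambda$ otherwise. She takes the first vacancy within her threshold, and backtracks to the best vacancy if there is none.

The triple $(n_1,n_2,n_3)$ is a Markov chain, and its sum is a birth-death chain whose law tends to the geometric law with ratio $0.7$. The steady states are therefore tight. Every limit point satisfies the flow equations with vacancy creation rates $0.44$, $0.16$ and $0.1$, and gives probability $0.3$ to $(0,0,0)$. Define
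$$\alpha_n=\mathbb P(n_3=0,\ n_1+n_2=n),\quad\beta_n=\mathbb P(n_3=0,\ n_2=n),\quad\omega_n=\mathbb P(n_1=n_3=0,\ n_2=n).$$
The count $n_3$ decreases only when $n_1=n_2=0$. While $n_3=0$, zone 2 is filled before zone 1. Thus for $n\ge1$,
$$1.7\,\alpha_n=0.6\,\alpha_{n-1}+\alpha_{n+1},\qquad1.26\,\beta_n=0.16\,\beta_{n-1}+\beta_{n+1},\qquad1.7\,\omega_n=0.16\,\omega_{n-1}+\omega_{n+1}.$$
Each recurrence has one characteristic root in $(0,1)$ and one greater than 1. Hence $\alpha_n=0.3\cdot2^{-n}$ and $\omega_n=0.3\cdot10^{-n}$, while $\beta_n\propto q^n$ with
$$q=\tfrac12\big(1.26-\sqrt{0.9476}\big)=0.14327\ldots$$

In particular $\mathbb P(n_3=0)=0.6$. A driver parks in zone 2 while zone 1 has a vacancy with probability
$$U=\sum_{n\ge1}(\beta_n-\omega_n)=0.6\,q-\tfrac1{30}.$$
Zone 1 is filled at rate $0.44=\mathbb P(n_1>0)-U$, so $\mathbb P(n_1=0)=0.56-U$. Successes in zone 1 are exactly the transitions of $n_1$ from 1 to 0, and they balance the transitions from 0 to 1. Successes in zone 2 have probability $\omega_1$. The total is
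$$0.44\,(0.56-U)+0.03=0.2532\ldots,$$
which disproves the conjecture.

**Beating $1/e$.** Let $m=\lfloor(\lambda-1)/2\rfloor$. Define the *pointer* $y\in\{1,\ldots,m\}$ by $y\equiv L\pmod m$ if $L>m$, and by $y=1$ otherwise. A driver goes to spot $y$ and takes it if it is vacant. Otherwise she drives to the target, returns, and parks at the first spot beyond $\max(L,m)$ that points to the best vacancy in $[1,m]$. If there is no such vacancy, she points to spot 1.

Put $Q=Q_m$ and $\Phi=2Q-\mathbf 1_{y\text{ vacant}}\ge Q$. When $Q>0$, every arrival lowers $\Phi$ by exactly 1. A departure from $[1,m]$ raises $\Phi$ by at most 2, and the departure of a last car beyond $m$ changes it by at most 1. So when $\Phi>0$ its drift is at most $-2Q/\lambda$, and its squared jumps always accumulate at rate at most 3. The balance for $\Phi^2$ gives $\langle Q^2\rangle\le\lambda$.

Let $\rho_k$ be the probability that spot $k\le m$ is occupied. This spot is filled at rate $\rho_k/\lambda$, each time from the event that $y=k$ and $k$ is vacant. Let $\sigma_k$ be the rate at which drivers start this event by pointing to a vacancy at $k$. The event can otherwise start only when the last car or the car at the pointer leaves. Thus $\sigma_k\ge\rho_k/\lambda-e_k$, with $e_k\ge0$ and $\sum_ke_k\le2/\lambda$.

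Let $G_k$ be the event that $y=k$ and $k$ is the best vacancy. It is entered at rate at least $\sigma_k$, and left at rate at most $(1+k/\lambda)\mathbb P(G_k)$. The success probability is therefore
$$\sum_{k\le m}\mathbb P(G_k)\ge\sum_{k\le m}\frac1{\lambda+k}-\frac{\langle Q\rangle+2}\lambda\longrightarrow\ln\frac32 .$$
This proves Theorem 2.

## 7. Time to Reach the Target

Each spot is filled as often as it is vacated, so $\lambda\langle k\rangle$ is the mean sum of the positions of the parked cars. This sum equals $\frac12N(N+1)+\sum_{j\text{ occupied}}Q_j$, and $\langle\frac12N(N+1)\rangle=\frac12\lambda^2+\lambda$. At least $\lambda/4$ cars lie beyond $\lambda/2$, except with exponentially small probability. Hence
$$\langle Q_{\lfloor\lambda/2\rfloor}\rangle\le\frac{4\Delta}{1-\epsilon}+o(1),\qquad\langle D\rangle\le\frac\Delta{2\epsilon}. \tag{12}$$

**Lower bound for all strategies.** Put $R=\lambda^{1/3}$, and suppose that $\Delta=o(R)$ along some sequence. A driver returns at no more than $D$ spots. By (12) and averaging, there is a spot $x\in(\lambda/4,\lambda/2]$ whose vacancy probability and return rate are both $o(R/\lambda)=o(R^{-2})$.

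Start in the steady state and put $t=100R^2$. With probability $1-o(1)$, the spot $x$ is occupied, $\sigma>t$, $W(t)=0$ and $Q_x(t)<R$. By (2), $A(t)$ then takes one of at most $R+1$ values determined by $Q_x(0)$ and $C(t)$. By (1), this has probability at most $(R+1)/\sqrt{24R^2}<\frac14$, a contradiction.

For the rest of this section we revert to the original time unit, in which drivers arrive at rate $\lambda$.

**A matching strategy.** Put $K=\lceil\lambda^{1/3}\rceil$, $d=K^2$, $m=\lfloor\lambda\rfloor-d$ and $\ell=m+2d$. The rule is:

> Count the number $M$ of cars beyond $\ell$. Pass $s=(2d-KM)_+$ vacancies in $[1,\ell]$ and take the next one. If there is none, return from the target and take the first vacancy beyond $\ell$.

Each backtracker thus releases $K$ of the vacancies that drivers had been passing. Let $V$ be the number of vacancies in $[1,\ell]$, let $Q=Q_m$, and put
$$X=V-2d+KM=m-N+(K+1)M .$$
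Backtracking occurs on the event $B=\{X\le0\}\cup\{V=0\}$. The event $V=0$ requires $N\ge\ell$, and so has probability $e^{-\Omega(K)}$. All variables below are bounded by polynomials in $N$ and $\lambda$, so this event contributes $o(1)$ to each balance.

We have $\langle M\rangle=\lambda\mathbb P(B)$, and averaging the definition of $X$ gives $K\langle M\rangle\le d+1+\langle X_+\rangle$. An arrival changes $X$ by $+K$ on $B$ and by $-1$ otherwise. Departures change it by $+1$ at rate $N-M$ and by $-K$ at rate $M$. Off $B$, its drift is therefore $m-\lambda-X\le-d-X$. Using $(y+j)_+^2\le y_+^2+2jy_++j^2$, the balance for $X_+^2$ gives
$$d\langle X_+\rangle+\langle X_+^2\rangle\le\lambda+K^2\langle M\rangle+o(1).$$
Combining the last two inequalities,
$$\langle X_+\rangle=O(K),\qquad\langle M\rangle=O(K),\qquad\langle X_+^2\rangle=O(K^3). \tag{13}$$

Now let $Y=\max(Q,X)$. Off $B$, a driver takes the vacancy of rank $V-s\le X$. This vacancy lies in $[1,m]$ whenever $Q\ge X$, so she always lowers $Y$ by 1. When $X\le0$, we have $Y=Q\le2d$, and an arrival raises $Y^2$ by at most $K^2$. Departures raise $Y$ by 1, at rate at most $m$ if $Q>X$ and at most $N$ otherwise. The balance for $Y^2$ gives
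$$2d\langle Y\rangle\le2\langle X_+(N-m)_+\rangle+(4d+K^2)\langle M\rangle+2\lambda+o(1).$$
Here $\langle X_+(N-m)_+\rangle\le(d+1)\langle X_+\rangle+(\lambda\langle X_+^2\rangle)^{1/2}$. By (13) the right-hand side of the balance is $O(K^3)$, so $\langle Q\rangle=O(K)$.

The positions of the cars in $[1,\ell]$ sum to at most $\frac12N(N+1)+mQ+2dV$, and $\langle V\rangle=\ell-\lambda+\langle M\rangle=O(d)$. Drivers who do not backtrack therefore contribute at most
$$\lambda/2+1+\langle Q\rangle+O(d^2/\lambda)=\lambda/2+O(K)$$
to $\langle k\rangle$. A backtracker has $D=k\le\ell+M+1$. Backtrackers thus contribute at most $\ell\,\mathbb P(B)+\langle M\rangle+1=O(K)$ to each of $\langle k\rangle$ and $\langle D\rangle$. Hence $\Delta=O(\lambda^{1/3})$.

**Lower bound for threshold rules.** Call the spots closer than $\tau L$ *active*. As in [6], a driver parks at the near end of the first gap that she meets among them. Suppose that $\Delta=o(\sqrt\lambda)$ along a sequence of threshold rules.

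The span $L$ grows only in unit steps, when a driver finds $L=N$. Equating flows gives $\mathbb P(L=j)\le\lambda\mathbb P(N=j-1)$. Hence $0.9\lambda\le N\le L\le1.1\lambda$, except with exponentially small probability.

No spot is filled at rate more than 1. If $\tau<\frac23$, a fraction at least $0.16-o(1)$ of the drivers must therefore backtrack to spots beyond $0.1\lambda$, contrary to (12). Thus $\tau\ge\frac23$. Backtrackers then have $D\ge\lambda/2$, except with exponentially small probability, so the backtracking probability is $b=o(\lambda^{-1/2})$.

Let $Z$ and $I$ count the active vacancies and the active cars, so that $b=\mathbb P(Z=0)$. The count $Z$ rises by 1 at rate $I$, and falls by 1 at rate $\lambda$ when positive. Growth of $L$ leaves $Z=0$. A drop in $L$ can lower $Z$, but the mean rate of this loss is at most the mean rate at which $L$ grows, which is at most $\lambda b$. The balance for $Z$ gives $\langle I\rangle\ge\lambda(1-b)$. Since $I\le N$, it follows that $\langle|I-\lambda|\rangle\le2\sqrt\lambda$.

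Let $H=\lfloor\sqrt\lambda/10\rfloor$, and choose $f$ with $f(j+1)-f(j)=\min(j,H)$. The balance for $f(Z)$ gives
$$\lambda\,\mathbb P(1\le Z\le H)\le H\big(\langle|I-\lambda|\rangle+\lambda b\big)\le0.3\lambda .$$
Thus $\mathbb P(Z>H)\ge0.7-o(1)$.

By (12), some $x\in(\lambda/4,\lambda/2]$ is vacant with probability $o(1)$. Let $Z'$ count the active vacancies beyond $x$. It rises at rate at most $N-x+Q_x$, and every arrival lowers it when $Z'>0$ and $x$ is occupied. The balance for $f(Z')$ gives
$$x\langle\min(Z',H)\rangle\le H\big(\sqrt\lambda+\langle Q_x\rangle\big)+\lambda+\lambda H\,\mathbb P(x\text{ vacant})=o(\lambda H).$$
But $Z\le Z'+Q_x$, and $\langle Q_x\rangle=o(H)$ by (12). Hence $\mathbb P(Z>H)\to0$, a contradiction. This completes the proof of Theorem 3.

## 8. Discussion

Information about the front of the lot reaches the entrance only when somebody carries it there by backtracking. Between such events, the number of good vacancies diffuses with variance 2 per arrival. It can be held in a window of width $r$ for about $r^2/8$ arrivals on average, which is the origin of the $8/r^2$ law. Weighing a window of width $K$ against a backtracking cost $\lambda/K^2$ gives the exponent $\frac13$.

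Several questions remain open. We have not determined the optimal success probability for $r=1$, either among stopping rules or in general. For stopping rules there is a factor $\ln r$ between the bounds of Theorem 1. Our strategy attaining $8/r^2$ tosses coins and sends failed drivers extremely far away, and it would be interesting to attain the same constant deterministically in a lot of length $O(\lambda)$. We also do not know whether the least excess time divided by $\lambda^{1/3}$ converges.

Finally, the strategies studied here are cooperative: a driver passes good spots, or parks far away, for the benefit of those who follow. The corresponding equilibrium problem, in which each driver may deviate to any strategy, is left open.
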